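# Unannounced Entropy: A Sharp Threshold for Sublinear Regret in Bayesian Nonstationary Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a nonstationary bandit, today's reward can announce tomorrow's optimal arm. Future Information-Directed Sampling (FIDS) was designed to use such announcements, yet its regret bound, like that of Thompson Sampling, charges for the whole entropy of the optimal arms. We ask whether a learner needs to pay only for the *unannounced entropy* $U_n$, which remains after each optimal arm is conditioned on the earlier optimal arms and their rewards. For ergodic priors we find a sharp threshold at $\ln n$. If $U_n\le(1-\varepsilon)\ln n$, sublinear regret is attainable, even when the optimal arms are i.i.d. uniform. For every $\varepsilon>0$, there is a prior with finitely many reward values and $U_n\le(1+\varepsilon)\ln n+O(1)$ under which no policy does appreciably better than random guessing. Thompson Sampling reaches the threshold when a reward shows whether its arm was optimal, and otherwise can have linear regret with $U_n$ bounded. FIDS can have linear regret with $U_n\le\ln 2$.

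## 1 Introduction

This paper concerns $K$-armed bandits whose reward distributions change over time according to a known prior. The learner is compared with an oracle that pulls the optimal arm $A_t^\star$ in each of $n$ rounds.

The general guarantees for this model come from the information ratio of Russo and Van Roy [11]. Min and Russo [10] bounded the regret of Thompson Sampling (TS) by $O(\sqrt{KnH(A^\star_{1:n})})$. Song, Russo and Pacchiano [13] built environments in which a reward announces future optimal arms, and proposed Future Information-Directed Sampling (FIDS) to collect this information. Their regret bound has the same order.

These bounds give no credit for announcements. Suppose the optimal arms are i.i.d. uniform, the reward of each one names the next, and the other arms pay zero. Both bounds are linear in $n$, although a learner who hits the optimal arm once need never err again. This suggests charging only for the **unannounced entropy**

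$$U_n=\sum_{t=1}^n H\big(A_t^\star \,\big|\, (A_s^\star,R_{s,A_s^\star})_{s<t}\big).$$

Can $U_n$ replace $H(A^\star_{1:n})$? In particular, does $U_n=o(n)$ make sublinear regret attainable?

The obstacle is that a learner who misses the optimal arm also misses its announcement, so one mistake can cause others. Feige, Koren and Tennenholtz [4] met this obstacle when competing with finite automata. We determine how much unannounced entropy a learner can always overcome under an ergodic prior. Our results are as follows.

1. If $\liminf_n U_n/\ln n<1$, some policy has sublinear regret (Theorem 3.2). The theorem also covers benchmarks that pull suboptimal but informative arms. It yields a formula for the Bayes-optimal long-run reward and an exact criterion for finite-state priors (Corollary 3.3).

2. The constant $1$ cannot be increased. With $U_n\le(1+\varepsilon)\ln n+O(1)$, every policy can be forced to have regret rate at least $(1-\varepsilon)(1-1/K)$ (Theorem 4.1). Below the threshold, the optimal regret can be exponential in $U_n$ (Proposition 3.4).

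3. TS reaches the threshold when optimal arms can be recognized from their rewards (Theorem 5.1). Without that property it can fail with $U_n$ bounded (Proposition 5.2). FIDS can fail even with that property (Proposition 5.3).

## 2 Preliminaries and Problem Formulation

We use the model of [13], with an arm set $\mathcal A$ of size $K\ge2$. An environment $\nu=(\nu_{t,a})_{t\ge1,a\in\mathcal A}$ is drawn from a known prior. Given $\nu$, the rewards $R_{t,a}\sim\nu_{t,a}$ are independent. The arm $A_t^\star$ has the largest mean at round $t$, with ties broken by index. A policy chooses $A_t$ from the history $\mathcal F_{t-1}=(A_s,R_{s,A_s})_{s<t}$ and an independent random seed. Its regret is

$$\mathrm{Regret}(\pi,n)=\mathbb E\sum_{t=1}^n\big(R_{t,A_t^\star}-R_{t,A_t}\big).$$

**Assumption 2.1.** The process $(\nu_t)_{t\ge1}$ is stationary and ergodic, all means lie in $[0,1]$, and $\mathbb E|R_{1,a}|<\infty$.

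This assumption is in force throughout. It concerns the law of the environment, so the optimal arm may still change in every round. It implies that $(\nu_t,R_t)_{t\ge1}$ is stationary and ergodic, since this process is a factor of the product of an ergodic process and an i.i.d. one.

Let $V_n$ be the supremum of the expected $n$-round reward over policies. Concatenating policies gives $V_{n+m}\ge V_n+V_m$, so $V_n/n$ converges to a limit $\rho^*$. A single policy attains this long-run reward: play near-optimal policies for the horizons $1,2,3,\dots$ in succession.

**Notation.** Logarithms are natural, and $h_2$ is the binary entropy. A *guide* is an arm-valued process $B$, defined jointly with $R$, such that $(B_t,R_t)_{t\ge1}$ is stationary and ergodic. The main example is $B=A^\star$. For a guide, set

$$Y_t=R_{t,B_t},\qquad \rho(B)=\mathbb EY_1,\qquad \mathcal G_{s:t}=(B_u,Y_u)_{u=s}^t.$$

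Fix a version $q_k(\cdot\mid g)$ of the law of $B_k$ given $\mathcal G_{1:k-1}=g$, and define

$$Q_{s,k}=\prod_{t=s}^{s+k-1}q_{t-s+1}(B_t\mid\mathcal G_{s:t-1}),\qquad W_{s,T}=\sum_{k=1}^TQ_{s,k},$$

$$U_n(B)=\sum_{t=1}^nH(B_t\mid\mathcal G_{1:t-1})=-\mathbb E\ln Q_{1,n}.$$

When no guide is named, $B=A^\star$.

### 2.1 Preliminaries about Entropy Bounds

Write $\mathbb E_t$ and $I_t$ for expectation and mutual information under the posterior given $\mathcal F_{t-1}$. TS draws $A_t$ from the posterior of $A_t^\star$. FIDS draws $A_t$ from a distribution $\pi$ that maximizes

$$\sum_a\pi(a)\mathbb E_t[R_{t,a}]+\sigma\sqrt{2K\sum_a\pi(a)I_t(A^\star_{t+1:n};R_{t,a})}.\tag{1}$$

**Proposition 2.1** ([10, 13]). *If rewards are conditionally $\sigma$-sub-Gaussian given the history, the regret of TS is at most $\sigma\sqrt{2KnH(A^\star_{1:n})}$, and that of FIDS is at most twice this quantity.*

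The quantity $U_n$ is a causally conditioned entropy in the sense of Kramer [7]. Telescoping $H(A^\star_{t:n}\mid\mathcal G_{1:t-1})$ gives a form of the conservation law in [9]:

$$U_n=H(A^\star_{1:n})-\sum_{t=1}^nI\big(A^\star_{t+1:n};Y_t\mid\mathcal G_{1:t-1},A_t^\star\big).$$

Thus $U_n$ is the entropy in Proposition 2.1 minus the future information in (1), as collected by an observer of the optimal path.

A learner who is shown $(A_t^\star,Y_t)$ after each round can sample from $q_t$. It makes at most $U_n$ mistakes in expectation, because $1-q\le-\ln q$. In the other direction, small unannounced entropy is necessary for small regret (proof in Appendix B).

**Proposition 2.2.** *Suppose rewards take finitely many values and the optimal arm is almost surely unique. If some policy has regret $o(n)$, then $U_n=o(n)$.*

## 3 RPS Algorithm

Imagine a learner who starts at round $s$ and samples each arm from $q$, assuming that it has matched the guide so far. Given the guide and the rewards, it matches the guide for $k$ rounds with probability $Q_{s,k}$. Its expected time on the guide's path is therefore $W_{s,\infty}$. Below $\ln n$, this expectation is infinite (proof in Appendix B).

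**Lemma 3.1.** *If $\liminf_nU_n(B)/\ln n<1$, then $W_{1,\infty}=\infty$ almost surely.*

Long successful attempts can then pay for the failed ones, provided failures are cheap. The learner may not know when it has left the path, but it can check whether it is earning enough.

> **Algorithm 1: Restarted Path Sampling (RPS),** with target $\theta$ and integer $w\ge1$.
>
> 1. At each round $s\equiv1\pmod w$ at which no run is active, launch a run.
> 2. At round $t$ of a run launched at $s$, draw $A_t\sim q_{t-s+1}\big(\cdot\mid(A_u,R_{u,A_u})_{u=s}^{t-1}\big)$.
> 3. Stop the run at the first round $t$ with $\sum_{u=s}^t(R_{u,A_u}-\theta)<-w$.
> 4. While no run is active, pull a fixed arm.

**Theorem 3.2.** *If a guide $B$ has $W_{1,\infty}=\infty$ almost surely, then $\rho^*\ge\rho(B)$. In particular,*

$$\liminf_{n\to\infty}\frac{U_n}{\ln n}<1\quad\Longrightarrow\quad \mathrm{Regret}(\pi,n)=o(n)\ \text{ for some policy }\pi.$$

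*Proof.* Fix $\varepsilon>0$, and set $\theta=\rho(B)-\varepsilon$ and $Z_t=\max_a|R_{t,a}-\theta|$. Choose $z>0$ with $\mathbb E[Z_1\mathbf 1\{Z_1>z\}]\le\varepsilon$, and let $\eta=\varepsilon/(3+3z)$. Call a round $s$ *good* if

$$\text{(i)}\ \ \sum_{u=s}^t(Y_u-\theta)\ge-w\ \text{ for all }t\ge s,\qquad\text{(ii)}\ \ W_{s,T}\ge w/\eta.$$

By the ergodic theorem, the sums in (i) tend to $+\infty$ almost surely. We can therefore choose $w$ so that (i) fails with probability at most $\eta$. We then choose $T$ so that (ii) fails with probability at most $\eta$. Goodness depends only on $\omega=(B_t,R_t)_{t\ge1}$.

Let $n$ be a multiple of $w$, and let $N$ count the launches of RPS by round $n$. Only $n/w$ fixed rounds are eligible for a launch. Hence the expected number of launches at rounds that are not good is at most $2\eta n/w$.

Consider a launch at a good round $s$, and condition on $\omega$ and the earlier play. By (i), the run is not stopped while it matches $B$. It therefore lasts at least $k$ rounds with probability at least $Q_{s,k}$. By (ii), its length truncated at $T$ has conditional mean at least $w/\eta$. The truncated runs are disjoint subsets of $\{1,\dots,n+T\}$, so the expected number of good launches is at most $\eta(n+T)/w$. Altogether,

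$$w\,\mathbb EN\le\eta(3n+T).\tag{2}$$

Let $D$ be the set of rounds up to $n$ in which a run stops or no run is active. Then $|D|\le wN$. By the stopping rule, the remaining rounds of each run contribute at least $-w$ to $\sum_{t\le n}(R_{t,A_t}-\theta)$. Consequently,

$$\sum_{t=1}^n(R_{t,A_t}-\theta)\ \ge\ -wN-\sum_{t\in D}Z_t\ \ge\ -(1+z)wN-\sum_{t=1}^nZ_t\mathbf 1\{Z_t>z\}.$$

Take expectations, apply (2), divide by $n$ and let $n\to\infty$. This gives $\rho^*\ge\rho(B)-3\varepsilon$, and $\varepsilon$ was arbitrary. The second claim follows from Lemma 3.1 with $B=A^\star$. ∎

A guide may pull suboptimal arms for their announcements, like the magic arm of [13]. Guides below the threshold account for everything a learner can achieve (proof in Appendix D).

**Corollary 3.3.**

*(a) $\rho^*=\sup\{\rho(B): B\text{ is a guide with }\liminf_nU_n(B)/\ln n<1\}$.*

*(b) Suppose $\nu_t$ is a function of a stationary irreducible Markov chain on $m$ states, rewards take finitely many values, and the optimal arm is unique. Then sublinear regret is attainable if and only if $U_n\le\ln m$ for all $n$.*

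### 3.1 Illustrative Example: When Does a Missed Announcement Matter?

**Example 3.1** (Register environment). Identify the arms with $\mathbb Z_K$ and fix $\lambda,\delta\in(0,1)$. A two-sided stationary renewal process cuts time into episodes, with lengths distributed as $\mathbb P(L\ge\ell)=\lambda^{\ell-1}$. The environment keeps a hidden register $S=(S_1,S_2,\dots)$ of arms.

- In the $i$-th round of an episode, the optimal arm is $S_i$.
- Each round of an episode of length $\ell$ has an independent uniform *share* in $\mathbb Z_K^\ell$.
- The optimal arm pays a number in $[1-\delta,1]$ that encodes the share and whether the episode ends there. The other arms pay $0$.
- When the episode ends, the sum of its shares overwrites $S_{1:\ell}$.

Thus $S_i$ is the $i$-th symbol written by the latest earlier episode of length at least $i$.

An observer of the optimal path is surprised only when an episode is longer than all those it has seen. A learner who misses one share loses the whole rewritten prefix.

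**Proposition 3.4.** *In Example 3.1, $H(A^\star_{1:n})=n\ln K$ and $U_n\le\alpha\ln n+O(1)$, where $\alpha=\ln K/\ln(1/\lambda)$. If $\alpha>1$, every policy has linear regret. If $\alpha<1$, the optimal regret is $o(n)$ and $\Omega(n^\alpha)$, hence $\Omega(e^{U_n})$.*

The proof is in Appendix D. The transition at $\lambda=1/K$ matches Theorem 3.2 exactly.

## 4 Sharpness with Finitely Many Reward Values

In Example 3.1, a single reward can carry arbitrarily many bits. The threshold stays sharp when this is ruled out.

**Theorem 4.1.** *For every $K\ge2$ and $\varepsilon\in(0,1)$, there is a prior satisfying Assumption 2.1, with finitely many reward values and a unique optimal arm, such that*

$$U_n\le(1+\varepsilon)\ln n+O(1)\qquad\text{and}\qquad\liminf_{n\to\infty}\ \inf_\pi\frac{\mathrm{Regret}(\pi,n)}n\ge(1-\varepsilon)\Big(1-\frac1K\Big).$$

For comparison, pulling a uniformly random arm has regret at most $(1-1/K)n$.

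We first generalize the example. Call a map *$d$-hiding* if its output is uniform whenever any $d$ of its arguments are independent and uniform and the others are fixed. This is the notion of resilience of Chor et al. [3]. A *general register environment* is specified by:

- numbers $\gamma\in(0,1/2)$ and $\lambda,\delta\in(0,1)$, and integers $0=M_0<M_1<M_2<\cdots$;
- an episode length $L$ with support $\{M_1,M_2,\dots\}$ and $\mathbb P(L\ge\ell)=O(\lambda^\ell)$;
- finite sets $G_j$ and $d_j$-hiding maps $F_j:G_j^{M_j}\to\mathbb Z_K^{M_j}$, where $d_j=\lceil\gamma(M_j-M_{j-1})\rceil$.

An episode of length $M_j$ has uniform shares in $G_j$, and their image under $F_j$ overwrites $S_{1:M_j}$. Everything else is unchanged. Example 3.1 is the case $M_j=j$, $d_j=1$. Define

$$\xi=\sum_{j\ge1}\frac{\mathbb P\big(\mathrm{Bin}(M_j,1-1/K)\le\sum_{i\le j}(d_i-1)\big)}{\mathbb P(L>M_j)}.\tag{3}$$

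*Proof of Theorem 4.1.* The supporting lemmas are proved in Appendix C. Let $\delta=\varepsilon/2$ and $\lambda=K^{-1/(1+\varepsilon)}$. The binary relative entropy $\kappa=\mathrm{kl}(\gamma\,\|\,1-1/K)$ tends to $\ln K$ as $\gamma\to0$. We can therefore fix $\gamma\in(0,1/2)$ with

$$\beta:=\kappa-(1+2\gamma)\ln(1/\lambda)>0.$$

For an integer $M\ge1/\gamma$, set

$$M_1=M,\qquad M_{j+1}=M_j+\lceil\gamma M_j\rceil,\qquad\mathbb P(L\ge M_j)=\lambda^{M_j-M}.$$

Then $M_{j+1}\le(1+2\gamma)M_j\le2M_j$ for $j\ge1$, and so $d_j\ge\gamma^2M_j/2$. By Lemma C.4, $d_j$-hiding maps exist with $G_j=\mathbb Z_K^c$, where $c=\lceil2(3+\log_2K)/\gamma^2\rceil$ does not depend on $j$. The rewards take at most $2K^c+1$ values.

Lemma C.1 gives Assumption 2.1 and $U_n\le(1+\varepsilon)\ln n+O(1)$. Since $\sum_{i\le j}(d_i-1)\le\gamma M_j$, the Chernoff bound gives

$$\xi\le\sum_{j\ge1}e^{-\kappa M_j}\lambda^{-(1+2\gamma)M_j}\le\frac{e^{-\beta M}}{1-e^{-\beta}}.$$

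Choose $M$ so that $\xi\le\varepsilon/2$. By Lemma C.3, the regret rate is at least $\frac{1-\varepsilon/2}{1+\varepsilon/2}(1-1/K)\ge(1-\varepsilon)(1-1/K)$. ∎

## 5 Do TS and FIDS Reach the Threshold?

### 5.1 On Thompson Sampling

Call a prior *recognizable* if there is a measurable function $\chi$ with $\mathbf 1\{a=A_t^\star\}=\chi(a,R_{t,a})$ almost surely, for every arm $a$. Register environments are recognizable, so Theorem 4.1 holds within this class.

**Theorem 5.1.** *For a recognizable prior and $1\le x<n$,*

$$\frac{\mathrm{Regret}(\pi^{\mathrm{TS}},n)}n\ \le\ \mathbb P(W_{1,n}<x)+\frac3{\sqrt x}\ \le\ \frac{U_n}{\ln(n/x)}+\frac3{\sqrt x}.$$

*If $\liminf_nU_n/\ln n<1$, then TS has regret $o(n)$.*

*Proof.* Let $\omega=(A_t^\star,R_t)_{t\ge1}$. Let $\Omega_{s,k}$ be the event that TS pulls the optimal arm in rounds $s,\dots,s+k-1$. Writing $\pi_t$ for the kernels of TS,

$$P_{s,k}:=\mathbb P(\Omega_{s,k}\mid\omega,\mathcal F_{s-1})=\prod_{t=s}^{s+k-1}\pi_t(A_t^\star\mid\mathcal F_{s-1},\mathcal G_{s:t-1}).$$

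This is a function of $X=(\mathcal F_{s-1},\mathcal G_{s:s+k-1})$. On $\Omega_{s,k}$, the history $\mathcal F_{s+k-1}$ equals $X$. By recognizability, this history also determines whether $\Omega_{s,k}$ occurs. The definition of TS then gives, for bounded measurable $f$,

$$\begin{aligned}\mathbb E\big[f(X)P_{s,k}\mathbf 1\{A^\star_{s+k}=a\}\big]&=\mathbb E\big[f(\mathcal F_{s+k-1})\mathbf 1_{\Omega_{s,k}}\mathbf 1\{A^\star_{s+k}=a\}\big]\\&=\mathbb E\big[f(\mathcal F_{s+k-1})\mathbf 1_{\Omega_{s,k}}\pi_{s+k}(a\mid\mathcal F_{s+k-1})\big]\\&=\mathbb E\big[f(X)P_{s,k}\,\pi_{s+k}(a\mid X)\big].\end{aligned}$$

So on $\{P_{s,k}>0\}$, the kernel $\pi_{s+k}(\cdot\mid X)$ is the law of $A^\star_{s+k}$ given $X$. By induction on $k$, $P_{s,k}$ equals the almost surely positive product $\widetilde Q_{s,k}$ of Lemma B.2, with side information $\mathcal F_{s-1}$. For $\widetilde W_s=\sum_{k=1}^nP_{s,k}$, that lemma and stationarity give

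$$\mathbb P(\widetilde W_s<\sqrt x)\le\mathbb P(W_{1,n}<x)+1/\sqrt x.\tag{4}$$

Call $s\le n$ a *start* if $s=1$ or $A_{s-1}\ne A^\star_{s-1}$. There are at least as many starts as mistakes by round $n$. Continue TS until round $2n$. The streaks of correct pulls that begin at distinct starts are disjoint. Truncating each at length $n$ and conditioning on $(\omega,\mathcal F_{s-1})$ yields

$$\mathbb E\sum_{s=1}^n\mathbf 1\{s\text{ is a start}\}\,\widetilde W_s\le2n.$$

The expected number of starts with $\widetilde W_s\ge\sqrt x$ is thus at most $2n/\sqrt x$, and (4) bounds the others. Each mistake costs at most $1$, which proves the first inequality.

The second inequality follows from $W_{1,n}\ge nQ_{1,n}$ and Markov's inequality for $-\ln Q_{1,n}$. For the last claim, apply Lemma 3.1 in the first inequality, letting $n\to\infty$ and then $x\to\infty$. ∎

Without recognizability, TS may leave the optimal path to test an unlikely alternative. Such a doubt carries little entropy, but testing it loses an announcement. Appendix D turns this into the following statement.

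**Proposition 5.2.** *There is a two-armed prior satisfying Assumption 2.1 with $\sup_nU_n<\infty$ under which TS has linear regret.*

### 5.2 On FIDS

FIDS can fail for a different reason: it buys information that is about to be announced for free.

**Example 5.1** (Early announcement). Episodes have three rounds and a uniformly random initial phase. Each has an independent $Z\sim\mathrm{Unif}\{1,2\}$. Given $Z$, the rewards are deterministic:

| Round | Arm 1 | Arm 2 |
|---|---|---|
| 1 | $1$ | $Z/10$ |
| 2 | $0.7+Z/10$ | $0.3$ |
| 3 | $0.7\cdot\mathbf 1\{Z=1\}$ | $0.7\cdot\mathbf 1\{Z=2\}$ |

**Proposition 5.3.** *This prior is recognizable, $U_n\le\ln2$, and TS makes at most two mistakes. For every $\sigma>0$, FIDS has linear regret.*

*Proof.* An arm is optimal exactly when it pays at least $0.7$, and $Y_{t-1}$ determines $A_t^\star$. Every reward reveals the phase. From $t=2$ on, TS therefore pulls arm 1 in the first two rounds of each episode and learns $Z$. It can err only at $t=1,2$.

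Now consider the first round of an episode with $2\le t\le n-2$. Arm 1 gives no information about $A^\star_{t+1:n}$, while arm 2 gives $\ln2$. If arm 2 has probability $p$, objective (1) equals $1-0.85p+2\sigma\sqrt{p\ln2}$. Its maximizer is $p=\min\{1,\sigma^2\ln2/0.85^2\}>0$. FIDS loses $0.85p$ in expectation in every such round. ∎

The same calculation applies to the truncated objective of [13] with any window $k\ge2$.

## 6 Conclusion

Under an ergodic prior, announcements make sublinear regret attainable whenever the unannounced entropy stays below $(1-\varepsilon)\ln n$. At $(1+\varepsilon)\ln n$ they can be worth almost nothing. Neither TS nor FIDS reaches this threshold in general.

Three limitations remain. Our entropy criterion does not decide the boundary case $U_n/\ln n\to1$. Theorem 3.2 gives no rate. Finally, although that theorem allows any integrable noise, its entropy condition requires announcements that can be read almost without error, and all our examples are noiseless.

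## A More Related Work

**Nonstationary bandits.** Min and Russo [10] also prove a rate–distortion refinement of their bound. It remains linear in Example 3.1, where the optimal arms are i.i.d. uniform and the gaps are bounded below. Predictive Sampling [8] has guarantees against a weaker benchmark in terms of predictive information. Grünewälder and Khaleghi [6] study stationary reward processes under mixing conditions. Ryabko and Hutter [12] obtain learnability by assuming that a learner can recover from mistakes. To our knowledge, the dependence of regret on $U_n$ has not been studied.

**Stateful policies.** The closest earlier work is [4]. Against $k$ policies with $m$ states each, and for arbitrary oblivious rewards, it obtains regret $O(\sqrt{km}\,n\log\log n/\log^{1/4}n)$. This already covers guides generated by finite automata. The idea of guessing the benchmark's state and guessing again when rewards are poor comes from that paper. We assume an ergodic prior, allow guides with infinite memory, and find the exact growth rate of uncertainty that can always be tolerated.

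**Processes with long memory.** The condition $\sum_kQ_{1,k}=\infty$ is modelled on Berbee's uniqueness condition [1]. The depth process of Appendix C is a house-of-cards chain of the kind used in [2]. Announcing the future through payoff-relevant play appears in [5], where the listener observes every signal.

## B Information-Theoretic Lemmas

**Lemma B.1.** *Let $\zeta$ be independent of $(B,R)$, and let $C_1,\dots,C_n$ be finite-valued. If each $B_t$ is almost surely a function of $(\zeta,\mathcal G_{1:t-1},C_{1:t})$, then $U_n(B)\le\sum_{t\le n}H(C_t)$.*

*Proof.* Let $\Phi_t=H(C_{1:t}\mid\zeta,\mathcal G_{1:t})$ and $\Phi_0=0$. Then

$$\begin{aligned}\Phi_{t-1}+H(C_t)&\ge H(C_{1:t}\mid\zeta,\mathcal G_{1:t-1})\\&=H(B_t\mid\zeta,\mathcal G_{1:t-1})+H(C_{1:t}\mid\zeta,\mathcal G_{1:t-1},B_t)\\&\ge H(B_t\mid\mathcal G_{1:t-1})+\Phi_t.\end{aligned}$$

Sum over $t$ and use $\Phi_n\ge0$. ∎

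**Lemma B.2.** *Let $X$ be any random element. Set $\tilde q_t=\mathbb P(B_t=\cdot\mid X,\mathcal G_{s:t-1})$ and $\widetilde Q_{s,k}=\prod_{t=s}^{s+k-1}\tilde q_t(B_t)$. Then $\mathbb P(\sup_kQ_{s,k}/\widetilde Q_{s,k}>y)\le1/y$ for all $y>0$.*

*Proof.* Almost surely $\tilde q_t(B_t)>0$. Given $(X,\mathcal G_{s:t-1})$, the factor contributed to the ratio by round $t$ has mean

$$\sum_{a:\,\tilde q_t(a)>0}q_{t-s+1}(a\mid\mathcal G_{s:t-1})\le1.$$

The ratio is thus a nonnegative supermartingale starting at $1$, and Ville's maximal inequality applies. ∎

**Proof of Proposition 2.2.** Let $\bar e_n$ be the expected fraction of mistakes by round $n$, and let $\Delta_1>0$ be the gap between the two best means at round 1. For every $g>0$,

$$\bar e_n\le\mathbb P(\Delta_1<g)+\frac{\mathrm{Regret}(\pi,n)}{gn},$$

so $\bar e_n\to0$. Let $\zeta$ be the policy's seed. Let $C_t$ be blank if $A_t=A_t^\star$, and let $C_t=(A_t^\star,R_{t,A_t})$ otherwise. From $(\zeta,\mathcal G_{1:t-1},C_{1:t})$ one can reconstruct the learner's history, then $A_t$, and then $A_t^\star$. If rewards take $v$ values, Lemma B.1 and concavity give $U_n/n\le h_2(\bar e_n)+\bar e_n\ln(Kv)\to0$. ∎

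**Proof of Lemma 3.1.** By Fatou's lemma, $\liminf_n(-\ln Q_{1,n})/\ln n<1$ with positive probability. On this event, $W_{1,\infty}\ge\sup_nnQ_{1,n}=\infty$.

Apply Lemma B.2 with $s=2$ and $X=(B_1,Y_1)$, so that $\widetilde Q_{2,k}=Q_{1,k+1}/Q_{1,1}$. It shows that $W_{2,\infty}=\infty$ implies $W_{1,\infty}=\infty$ almost surely. The two events have equal probability, so they coincide almost surely. The event $\{W_{1,\infty}=\infty\}$ is therefore shift-invariant up to a null set, and by ergodicity it has probability one. ∎

## C Supporting Lemmas in the Proof of Theorem 4.1

Consider a general register environment. Episode $0$ is the one containing round 1. Its length $L_0$ has finite mean $\mathbb EL^2/\mathbb EL$, and the later lengths $L_1,L_2,\dots$ are i.i.d. Given the renewal process, all symbols ever written to the register are independent and uniform.

**Lemma C.1.** *Assumption 2.1 holds, the optimal arms are i.i.d. uniform, and $U_n\le\frac{\ln K}{\ln(1/\lambda)}\ln n+O(1)$.*

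*Proof.* The environment is a shift-commuting function of a stationary renewal process with i.i.d. marked episodes, so it is stationary and ergodic. A written symbol is used at most once before it is overwritten. Hence the optimal arms are i.i.d. uniform.

After episode 0, the observer of $\mathcal G$ knows its position within each episode. It can compute $S_i$ once some completed episode $e\ge1$ has had length at least $i$. The observer can tell when it is in this situation, and the number of other rounds up to $n$ is at most $L_0+\max_{1\le e\le n}L_e$. Each of them contributes at most $\ln K$ to the conditional entropy. Finally,

$$\mathbb E\max_{1\le e\le n}L_e\le\sum_{\ell\ge1}\min\{1,n\,\mathbb P(L\ge\ell)\}\le\frac{\ln n}{\ln(1/\lambda)}+O(1).\qquad∎$$

Fix a policy, and define *depths* $r_e$ starting from $r_1=L_0$. In episode $e\ge1$, the rounds at positions $r_e<i\le L_e$ are *guesses*. An episode of length $M_j$ *fails* if the policy misses the optimal arm in at least $d_j$ of its guesses. Set $r_{e+1}=0$ after a failure, and $r_{e+1}=\max\{r_e,L_e\}$ otherwise.

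**Lemma C.2.** *Given the renewal process, successive guesses are correct independently, each with probability $1/K$.*

*Proof.* Consider an observer who knows the renewal process, the policy's seed and all shares of episode 0. After each round it is shown the optimal arm and, unless the round was a wrong guess, the share. At the end of an episode that does not fail, it is also shown that episode's remaining shares. This observer knows the learner's history and next action.

We claim that at the start of episode $e$, the observer knows $S_{1:r_e}$ and the remaining symbols are conditionally i.i.d. uniform. For $e=1$, it knows the shares that wrote the prefix. The remaining symbols have not been used since they were written, so the claim holds.

Assume the claim for $e$. The symbols beyond $r_e$ and the shares of episode $e$ are conditionally independent and uniform. Whether one of them is revealed is decided from what has already been revealed, so the unrevealed ones stay independent and uniform. In particular, each guess is correct with conditional probability $1/K$.

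If the episode does not fail, the observer learns the rewritten prefix and nothing about the symbols beyond $\max\{r_e,L_e\}$. If it fails and $L_e=M_j$, then $L_e>r_e$ and at least $d_j$ shares stay hidden. By the hiding property, the new prefix is uniform and independent of the untouched tail. Either way, the claim holds for $e+1$. ∎

**Lemma C.3.** *If $\xi<\infty$, then $\liminf_n\inf_\pi\mathrm{Regret}(\pi,n)/n\ge(1-\delta)(1-1/K)/(1+\xi)$.*

*Proof.* By Lemma C.2, the joint law of the lengths, depths and wrong guesses does not depend on the policy. An episode of length $M_j$ that contains a guess contains at least $M_j-M_{j-1}$ of them. Since $\gamma<1/2\le1-1/K$, it fails with probability at least $1/2$. As $L$ is unbounded, failures occur infinitely often. After the first one, they split the process into i.i.d. *cycles*.

Within a cycle, the depth equals the number of guesses made in the cycle's earlier episodes. Those episodes that contain guesses have increasing lengths. Reaching depth $M_j$ therefore requires at most $\sum_{i\le j}(d_i-1)$ errors among the first $M_j$ guesses. Once at that depth, the cycle stays for a geometric number of episodes with mean $1/\mathbb P(L>M_j)$. It spends exactly one episode at depth 0.

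By (3), a cycle has at most $1+\xi$ episodes on average. By Wald's identity, its mean duration is at most $(1+\xi)\mathbb EL$. Its first episode alone has $(1-1/K)\mathbb EL$ wrong guesses on average, and each costs at least $1-\delta$. The renewal–reward theorem completes the proof. ∎

**Lemma C.4.** *If $1\le d\le\ell$ and $cd\ge(3+\log_2K)\ell$, there is a $d$-hiding map $(\mathbb Z_K^c)^\ell\to\mathbb Z_K^\ell$.*

*Proof.* We use the standard random linear construction. Choose a uniformly random $\mathbb Z_K$-linear map. It is $d$-hiding if its restriction to every set of $d$ arguments is onto.

Such a restriction is onto if and only if it is onto modulo every prime $p$ dividing $K$. It fails to be onto modulo $p$ only if some nonzero vector of $\mathbb Z_p^\ell$ annihilates all its $cd$ columns. This has probability at most $p^{\ell-cd}\le2^{\ell-cd}$. A union bound over at most $K$ primes and $2^\ell$ sets gives failure probability at most $K2^{2\ell-cd}<1$. ∎

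## D Other Results

### D.1 Proof of Corollary 3.3

(a) Lemma 3.1 and Theorem 3.2 show that $\rho^*$ is at least the supremum. For the converse, fix a deterministic $T$-round policy with expected reward at least $V_T-1$. Extend $R$ to all integer times. Restart the policy every $T$ rounds, with an independent uniform phase. Let $J_t$ be the position of round $t$ in its block, and let $B_t$ be the arm pulled.

The process $(R_t,J_t,B_t)$ is stationary. Since $R$ is ergodic, almost every ergodic component of this process has the law of $R$ as its marginal. Some such component has $\mathbb ER_{1,B_1}\ge(V_T-1)/T$, and under it $B$ is a guide. Each $B_t$ is a function of $\mathcal G_{1:t-1}$ and $C_1=(J_1,B_{1:T})$. Lemma B.1 gives $U_n(B)\le\ln T+T\ln K$ for all $n$. Now let $T\to\infty$.

(b) Sufficiency follows from Theorem 3.2. For necessity, $u_t=H(A_t^\star\mid\mathcal G_{1:t-1})$ is nonincreasing by stationarity, and tends to zero by Proposition 2.2. Let $X_t$ be the hidden state. Stationarity and the Markov property give, for every $k$,

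$$H(A_t^\star\mid X_1,\mathcal G_{1:t-1})=H(A^\star_{k+t}\mid X_{k+1},\mathcal G_{1:k+t-1})\le u_{k+t}.$$

The left side is therefore zero. Lemma B.1 with $C_1=X_1$ gives $U_n\le\ln m$. ∎

### D.2 Proof of Proposition 3.4

The entropy statements are Lemma C.1. Here (3) reads $\xi=\sum_{j\ge1}(K\lambda)^{-j}$. This is finite when $\alpha>1$, so Lemma C.3 gives linear regret.

Let $\alpha<1$. Theorem 3.2 gives regret $o(n)$. A cycle reaches depth $r$ with probability at most $K^{-r}$, and then stays there for $\lambda^{-r}$ episodes on average. Its number of episodes $\tau$ thus satisfies

$$\mathbb E\min\{\tau,m\}\le\sum_{r\ge0}K^{-r}\min\{\lambda^{-r},m\}=O(m^{1-\alpha}).$$

For a small constant $c>0$, Markov's inequality shows that the first $\lfloor cm^\alpha\rfloor$ cycles use fewer than $m$ episodes with probability at least $3/4$. Take $m=\lfloor n/(2\mathbb EL)\rfloor$. With probability tending to one, the first $m$ episodes after the first failure end by round $n$. Every cycle contains a mistake, so every policy has regret $\Omega(n^\alpha)$. ∎

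### D.3 Proof of Proposition 5.2

Let $N_i=8i^2$. Episodes form a stationary renewal process. Each has $L$ *stages*, where $\mathbb P(L\ge\ell)=2^{1-\ell}$, and stage $i$ lasts $2N_i$ rounds. The mean episode duration is finite.

The register lies in $\prod_i\mathbb Z_{N_i}$. Each round of an $\ell$-stage episode has an independent uniform share in $\prod_{i\le\ell}\mathbb Z_{N_i}$. When the episode ends, the sum of its shares overwrites $S_{1:\ell}$.

In stage $i$, arm 1 pays a number in $[0.4,0.5]$. Arm 2 pays a number in $[0.9,1]$ if $S_i=0$, and in $[0,0.1]$ otherwise. Every payoff encodes $\ell$ and the position within the episode. Payoffs outside $[0,0.1]$ also encode the share. Within its interval, a payoff depends on nothing else. Assumption 2.1 holds as in Lemma C.1.

*Unannounced entropy.* For $t\ge2$, the observer of $\mathcal G$ can be uncertain about $A_t^\star$ only in the first round of a stage. For stage $i$, this happens at most twice: in episode 0, and in the first later episode with at least $i$ stages. On each such occasion $S_i$ is conditionally uniform. Hence

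$$U_n\le\ln2+2\sum_{i\ge1}h_2(1/N_i)<\infty.$$

*Regret of TS.* At the start of each episode after episode 0, there is a depth $r$ such that TS knows $S_{1:r}$ and the remaining symbols are independent and uniform under its posterior. Initially, $r$ is the number of stages of episode 0 if TS saw all its shares, and $r=0$ otherwise. We check that this description persists.

In a stage $i\le r$, TS pulls the optimal arm and sees every share. In a stage $i>r$, arm 1 reveals nothing about $S_i$. TS therefore pulls arm 2 with probability $1/N_i$ in each round until it first does so, and plays optimally for the rest of the stage. It loses a share unless $S_i=0$ or it never pulls arm 2. The probability of keeping all shares of the stage is at most

$$1/N_i+(1-1/N_i)^{2N_i}\le1/8+e^{-2}<1/3.$$

A lost share makes the rewritten prefix uniform and resets the depth to 0. Otherwise the depth becomes $\max\{r,L\}$.

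Resets occur infinitely often and split the process into i.i.d. cycles. A cycle reaches depth $r$ with probability at most $3^{-r}$, and then stays there for $2^r$ episodes on average. Its mean number of episodes is thus at most $\sum_{r\ge0}(2/3)^r=3$, and by Wald's identity its mean duration is finite. Every cycle contains a mistake costing at least $0.3$. By the renewal–reward theorem, TS has linear regret. ∎
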